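# On the Cost of Alternating Directions in Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamiltonian Monte Carlo (HMC) with an asymmetric auxiliary distribution is in general not reversible. Alternating Directions HMC restores reversibility by following each forward motion with a backward one. We ask how much speed this gives up, and find a sharp threshold for exact Hamiltonian motion. When the normalized integration time is below $\pi$, alternation costs only a constant factor. Above $\pi$ it can cost a full square-root acceleration.

The acceleration comes from a kinetic energy whose Hessian is arbitrarily close to the identity. Take any smooth log-concave target with condition number $\kappa$, and pad it with independent Gaussian coordinates. The forward-only chain then has relaxation time $O(\sqrt\kappa)$, uniformly in the dimension, although the momentum is completely refreshed and the integration time is fixed and bounded. At bounded normalized integration times, alternating chains and chains with symmetric auxiliary distributions need order $\kappa$ steps.

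## 1. Introduction

HMC samples a *target* density $\mathfrak f\propto e^{-U}$ with the help of an *auxiliary* density $\mathfrak g\propto e^{-V}$. Each step draws a fresh momentum from $\mathfrak g$, follows the Hamiltonian motion of $U+V$ for a time $t$, and discards the momentum.

**Asymmetric auxiliary distributions.** Ghosh, Lu and Nowicki [1, 2] allow kinetic energies $V$ that are not even. The Markov operator $M$ of a step then need not be self-adjoint. They replace it by $MM^*$, a forward step followed by a backward step. This algorithm, AD-HMC, can be studied through its Dirichlet form.

**The question.** Non-reversibility can also be a source of speed. Can $M$ converge much faster than $MM^*$? One might expect not, since the momentum is forgotten after each step and the initial velocity $\nabla V$ has mean zero. Nevertheless it can. Coordinates that resonate with the integration time keep their potential energy across many refreshments, and an asymmetric $V$ turns this energy into a persistent velocity for the other coordinates.

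**Literature review.** For Gaussian auxiliary distributions and $t$ of order $L_U^{-1/2}$, where $L_U$ bounds $\nabla^2U$, Chen and Vempala [3] identified the relaxation time $\Theta(\kappa)$. Monmarché [4] obtained entropic counterparts. Square-root acceleration for log-concave targets is known for kinetic Langevin dynamics [5] and for HMC with long random integration times [6, 7, 8]. In these results the momentum survives for a normalized time of order $\sqrt\kappa$.

Non-Gaussian even kinetic energies are studied in [9]. The closest works, [1, 2], study convergence with asymmetric ones, but do not show that asymmetry can change its order. Resonance is usually treated as a defect to be removed [10]. Storing a velocity in extra coordinates is the idea of lifting [7, 11]. Here plain HMC produces such a lift within its position variables.

**Summary of contributions**

**Acceleration:** Theorem 3.1 gives relaxation time $O(\sqrt\kappa)$ with complete refreshment and bounded integration time, for all padded log-concave targets. This order is optimal. AD-HMC cannot reach it, and neither can a symmetric auxiliary distribution.

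**Threshold:** Under dimension-free regularity assumptions, no such gain exists when $t\sqrt{L_UL_V}$ is bounded away from $\pi$ from below. The constant $\pi$ is sharp (Theorem 4.1 and Corollary 4.1).

**Methods:** The main technical step is a bound on the Dirichlet form of AD-HMC near resonance. It uses a gradient estimate by partial control, in the spirit of [12]. We combine it with a discrete version of the modified-norm method of [13, 14]; see [15] for sharp rates by that method in continuous time.

**Organization of the paper.** Sec. 2 defines the algorithms and gives general lower bounds. Sec. 3 proves the acceleration, Sec. 4 locates the threshold, and Sec. 5 concludes. The longer proofs are in the appendices.

## 2. Algorithms and Assumptions

### Definitions, Notations and Assumptions

The position is $Q\in\mathbb R^n$ and the momentum is $P\in\mathbb R^n$. Expectations, inner products and norms of functions refer to $\mathfrak f\otimes\mathfrak g$. We write $L^2_0$ for the centered functions in $L^2(\mathfrak f)$, and $H^1$ for the Sobolev space of $\mathfrak f$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. The class $\mathcal S_{\ell,L}$ consists of the $C^2$ functions with Hessian between $\ell I$ and $LI$.

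**Assumption 1.** $U\in\mathcal S_{0,L_U}$, $e^{-U}$ is integrable, and $V\in\mathcal S_{\ell_V,L_V}$ with $\ell_V>0$.

**Assumption 2.** $U$ and $V$ are $C^3$, and their Hessians are Lipschitz in the Frobenius norm, with constants $T_U$ and $T_V$.

Assumption 1 holds throughout. Assumption 2 is needed only in Sec. 4.

Let $\mathcal N=-\Delta+\nabla U\cdot\nabla$, and let $\lambda$ be its spectral gap, so that $\lambda\|f\|^2\le\|\nabla f\|^2$ on $L^2_0$. The Cramér–Rao inequality gives $\lambda\le L_U$, and $\lambda\ge\ell$ if $U$ is $\ell$-strongly convex. We use two standard facts [16]: $C_c^\infty$ is a core for $\mathcal N$, and convexity of $U$ implies

$$\mathbb E\|\nabla^2\phi\|_F^2\le\|\mathcal N\phi\|^2. \tag{1}$$

### Hamiltonian Monte Carlo Algorithms

Let $(Q_s,P_s)=\Phi_s(Q_0,P_0)$ solve $\dot Q=\nabla V(P)$, $\dot P=-\nabla U(Q)$. This flow preserves $\mathfrak f\otimes\mathfrak g$, so its generator $\mathcal L$ is skew-adjoint. The **forward-only chain** has operator

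$$Mf(Q)=\mathbb E[f(Q_t)\mid Q_0=Q].$$

The adjoint $M^*$ uses the time $-t$, and **AD-HMC** has operator $MM^*$. If $V$ is even, then $M=M^*$.

### Dirichlet Form and Relaxation Time

Put
$$\mathcal E(f)=\|f\|^2-\|Mf\|^2=\mathbb E\operatorname{Var}(f(Q_t)\mid Q_0),\qquad \mathcal E^*(f)=\|f\|^2-\|M^*f\|^2 .$$
Thus $\mathcal E^*$ is the Dirichlet form of AD-HMC. The relaxation time of a Markov operator $T$ is
$$\tau(T)=\min\{k:\|T^k\|_{L^2_0}\le 1/2\}.$$
After $k$ steps from a law $\mu$, the total variation error is at most $2^{-\lfloor k/\tau\rfloor}\chi^2(\mu\,|\,\mathfrak f)^{1/2}$. Since $\|(MM^*)^k\|=\|M\|^{2k}$ on $L^2_0$, we always have $\tau(M)\le2\tau(MM^*)$.

### Preliminary Results

**Lemma 2.1.** For $f,h\in H^1$,
$$\|f(Q_s)-f(Q_0)\|\le |s|\sqrt{L_V}\,\|\nabla f\|,\qquad |\langle h,(I-M)f\rangle|\le\tfrac12t^2L_V\|\nabla h\|\,\|\nabla f\|.$$

*Proof.* Integration by parts gives $\mathbb E\nabla V=0$ and $\mathbb E\,\nabla V\nabla V^T=\mathbb E\nabla^2V$. Hence $\|\mathcal Lf\|\le\sqrt{L_V}\|\nabla f\|$, which proves the first bound. The function $s\mapsto\langle h,e^{s\mathcal L}f\rangle$ has derivative zero at $0$, and its second derivative is $-\langle\mathcal Lh,e^{s\mathcal L}\mathcal Lf\rangle$. This proves the second. ∎

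The next bounds adapt familiar arguments [3, 7].

**Proposition 2.1.** For every $t>0$,
$$\tau(MM^*)\ge\frac1{2t^2L_V\lambda},\qquad \tau(M)\ge\frac1{2t\sqrt{L_V\lambda}}.$$
If $V$ is even, then $\tau(M)\ge1/(t^2L_V\lambda)$.

*Proof.* Take unit vectors $f\in L^2_0$ with $\|\nabla f\|^2\to\lambda$. Since $\langle f,Mf\rangle=1-\frac12\|f(Q_t)-f(Q_0)\|^2$, Lemma 2.1 gives $\|M\|^k\ge1-kt^2L_V\lambda/2$. This proves the two claims about self-adjoint operators. The remaining claim follows from $\|f-M^kf\|\le kt\sqrt{L_V}\|\nabla f\|$. ∎

Write $A=\partial Q_t/\partial Q_0$ and $B=\partial Q_t/\partial P_0$. These matrices are bounded, so $M$ preserves $H^1$.

**Lemma 2.2.** Let $X(Q,P)$ be a matrix field, Lipschitz in $P$, with $|X\zeta|+\|\nabla_P(X\zeta)\|_F\le b|\zeta|$ for all $\zeta$. For $f\in H^1$ and square-integrable vector fields $Z(Q)$,
$$\big|\langle\nabla Mf,Z\rangle-\mathbb E[\nabla f(Q_t)\cdot(A+BX)Z(Q_0)]\big|\le b\sqrt{1+L_V}\;\mathcal E(f)^{1/2}\|Z\|.$$

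*Proof.* By density, take $f\in C_c^\infty$. Fix $Q_0$, and put $Y=XZ$ and $D=Y\cdot\nabla V-\operatorname{div}_PY$. Integration by parts in $P$ gives
$$\mathbb E_P[\nabla f(Q_t)\cdot BY]=\mathbb E_P[f(Q_t)D],\qquad \mathbb E_PD=0,$$
$$\mathbb E_PD^2=\mathbb E_P\big[Y^T\nabla^2V\,Y+\operatorname{tr}((\nabla_PY)^2)\big].$$
Now use $\nabla Mf=\mathbb E_P[A^T\nabla f(Q_t)]$ and the Cauchy–Schwarz inequality. ∎

## 3. Accelerated Convergence without Alternation

Let $W\in\mathcal S_{0,\gamma}(\mathbb R^d)$, and suppose that the measure $\propto e^{-W}$ has spectral gap $\lambda\ge1/\kappa$. Here $\gamma$ is a small constant and $\kappa$ is large. Fix an integer $N\ge d\kappa^2$ and set
$$\epsilon=\kappa^{-1/4},\qquad t=\pi+\epsilon,\qquad R=\sqrt d\,\kappa^{2/3}.$$
Write $Q=(x,y)$ and $P=(p,r)$, where $x,p\in\mathbb R^d$ and $y,r\in(\mathbb R^N)^d$. Define $u,z,w\in\mathbb R^d$ by
$$u_i=\frac{|y_i|^2-N}{2\sqrt N},\qquad z_i=\frac{|r_i|^2-N}{2\sqrt N},\qquad w_i=\frac{y_i\cdot r_i}{\sqrt N}.$$
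The energies are

$$U=W(x)+\tfrac12|y|^2,\qquad V=\tfrac12|p|^2+\tfrac12|r|^2+\sum_{i=1}^d\Gamma(p_i,z_i). \tag{2}$$

The padded target has the same gap $\lambda$, and its $x$-marginal is the original target.

The coupling $\Gamma$ is a truncation of $\gamma pz$. Fix once and for all two smooth functions on $\mathbb R$:

- $\chi$ is supported in $[-2,2]$ and equals the identity on $[-1,1]$.
- $\psi$ is even and vanishes on $[-\frac12,\frac12]$. Its second derivative is supported in $[-3,3]$ and satisfies $\psi''\ge\|\chi\|_\infty|\chi''|$.

Put
$$\Gamma(p,z)=\gamma R^2\big[\chi(p/R)\chi(z/R)+\psi(z/R)\big].$$
The kinetic energy does not depend on $W$. It is not even, because $p_iz_i$ is odd in $P$.

In this section and in Appendices A–D, $C$ and the constants in $O(\cdot)$ are universal. We assume $0<\gamma\le\gamma_0$ and $\kappa\ge\kappa_0$, where the universal constants $\gamma_0$ and $1/\kappa_0$ are sufficiently small.

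**Lemma 3.1.** $V\in\mathcal S_{1-C\gamma,\,1+C\gamma}$ and $T_V\le C\gamma$.

As an informal guide, one step acts approximately as
$$x\mapsto x+\tfrac{\pi\gamma}2u+\text{noise},\qquad u\mapsto u-\tfrac{\pi\gamma}4\nabla W-\epsilon^2u+\epsilon\cdot\text{noise}.$$
So $u$ behaves like a momentum with friction $\kappa^{-1/2}$. A backward step reverses the two terms containing $\gamma$. The next two lemmas are the rigorous counterparts of the friction and the transport.

For $0<\sigma<1$, let $\Pi$ be the spectral projection of $\mathcal N$ onto $[0,\sigma^2]$, and write $f^\perp=f-\Pi f$. The Gaussian factor has spectral gap $1$, so $\Pi f$ depends on $x$ only.

**Lemma 3.2.** For all $f\in L^2_0$, $\ \|f^\perp\|^2\le C(\sigma\epsilon)^{-2}\,\mathcal E^*(f)$.

**Lemma 3.3.** For $f\in L^2_0$ and $\phi=\mathcal N^{-1}\Pi f$,
$$\langle f,(M-I)(u\cdot\nabla\phi)\rangle\le-\Big(\frac{\pi\gamma}4-C\sigma\Big)\|\Pi f\|^2+C\|f^\perp\|\,\|\Pi f\|.$$

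The three lemmas are proved in Appendices A, C and D. They lead to the main result.

**Theorem 3.1.** For the energies (2) and $t=\pi+\kappa^{-1/4}$,
$$\tau(M)\le C\gamma^{-4}\sqrt\kappa,\qquad\text{whereas}\qquad\tau(MM^*)\ge\frac1{25\lambda}.$$

*Proof.* The second bound follows from Proposition 2.1 and Lemma 3.1.

For the first, take $\sigma$ to be a small universal multiple of $\gamma$, so that the bracket in Lemma 3.3 is at least $\gamma/2$. On $L^2_0$ define
$$\mathcal Cf=\epsilon^2\,u\cdot\nabla\mathcal N^{-1}\Pi f.$$
The $u_i$ are centered, have variance $1/2$, and are independent of each other and of $x$. Hence $\Pi\mathcal C=0$ and
$$\|\mathcal Cf\|\le\epsilon^2\|\mathcal N^{-1/2}\Pi f\|\le\|f\|.$$
By duality, $\|\nabla\mathcal C^*f\|\le\epsilon^2\|f^\perp\|$. Lemma 2.1 then gives $\|(M-I)\mathcal C^*f\|\le C\epsilon^2\|f^\perp\|$.

Let $f_0\in L^2_0$ have norm one. Put $f_k=M^{*k}f_0$ and $c_k=\langle f_k,\mathcal Cf_k\rangle$. By Lemma 3.3 and Young's inequality,
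$$\begin{aligned}
c_{k+1}-c_k&=\langle f_k,(M-I)\mathcal Cf_k\rangle+\langle(M-I)\mathcal C^*f_{k+1},f_k\rangle\\
&\le\epsilon^2\Big[-\frac\gamma2\|\Pi f_k\|^2+C\big(\|f_k^\perp\|+\|f_{k+1}^\perp\|\big)\|f_k\|\Big]\\
&\le\epsilon^2\Big[-\frac\gamma4\|f_k\|^2+\frac C\gamma\big(\|f_k^\perp\|^2+\|f_{k+1}^\perp\|^2\big)\Big].
\end{aligned}$$
The sum $\sum_k\mathcal E^*(f_k)$ telescopes and is at most $1$. So Lemma 3.2 gives $\sum_k\|f_k^\perp\|^2\le C(\gamma\epsilon)^{-2}$. Since $|c_k|\le1$, summing the display yields
$$\sum_{k\ge0}\|f_k\|^2\le C\gamma^{-4}\epsilon^{-2}.$$
The norms $\|f_k\|$ are nonincreasing, so $\|M^k\|_{L^2_0}^2\le C\gamma^{-4}\sqrt\kappa/k$. ∎

**Remark 3.1.** Any potential in $\mathcal S_{\ell,L}$ satisfies the hypothesis after rescaling $x$, with $\kappa=\max\{\kappa_0,L/(\gamma\ell)\}$. For fixed $\gamma$, the bound is therefore $O(\sqrt{L/\ell})$. When $\lambda=1/\kappa$, Proposition 2.1 shows that the order $\sqrt\kappa$ is optimal.

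The cost of a step need not grow with $N$. The equations of motion (5) close on $(x,p,u,z,w)$, and the law of the refreshed $(p,z,w)$ depends only on $u$. Thus $(x,u)$ is itself a Markov chain on $\mathbb R^{2d}$.

## 4. Ramifications

In Theorem 3.1, the normalized time $t\sqrt{L_UL_V}$ can be arbitrarily close to $\pi$. We now show that nothing comparable happens earlier.

**Before the first resonance.** In this section and in Appendix E, the constants $C_*$ depend only on $\theta$ and on upper bounds for $L_V/\ell_V$, $T_U/L_U^{3/2}$ and $T_V/L_V^{3/2}$.

**Lemma 4.1.** Under Assumptions 1 and 2, if $t\sqrt{L_UL_V}\le\theta<\pi$, then for $f\in H^1$,
$$t^2L_V\|\nabla Mf\|^2\le C_*\,\mathcal E(f).$$

A related regularization estimate, for Gaussian momenta and shorter times, is [4, Theorem 2].

**Theorem 4.1.** Under the same conditions,
$$\frac1{C_*t^2L_V\lambda}\le\tau(M)\le2\tau(MM^*)\le\frac{C_*}{t^2L_V\lambda}.$$

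*Proof.* Put $a=t^2L_V\lambda\le\pi^2$. Lemma 4.1 and the Poincaré inequality give $a\|Mf\|^2\le C_*(\|f\|^2-\|Mf\|^2)$ on $L^2_0$. This proves the upper bound.

Let $k=\tau(M)$, and let $f\in L^2_0\cap H^1$ have norm one. Lemmas 2.1 and 4.1, with $\sum_j\mathcal E(M^jf)\le1$, give
$$\frac12\le\sum_{j<k}\langle f,(I-M)M^jf\rangle\le\frac{t^2L_V}2\|\nabla f\|^2+C_*t\sqrt{L_Vk}\,\|\nabla f\|.$$
Let $\|\nabla f\|^2\to\lambda$. Since $a\le\pi\sqrt{ak}$, we obtain $1\le C_*\sqrt{ak}$. ∎

**The sharp threshold.** Let $\mathcal F(\theta,\kappa)$ be the set of triples $(U,V,t)$, in any dimension, that satisfy Assumptions 1 and 2 with
$$U\in\mathcal S_{0,1},\quad V\in\mathcal S_{1/2,1},\quad T_U,T_V\le1,\quad\lambda=1/\kappa,\quad 0<t\le\theta.$$

**Corollary 4.1.** Fix $\theta>0$. As $\kappa\to\infty$,
$$\inf_{\mathcal F(\theta,\kappa)}\tau(MM^*)\asymp\kappa,\qquad \inf_{\mathcal F(\theta,\kappa)}\tau(M)\asymp\begin{cases}\kappa,&\theta<\pi,\\ \sqrt\kappa,&\theta>\pi.\end{cases}$$
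The same holds if the targets are required to be Gaussian.

*Proof.* Proposition 2.1 and Theorem 4.1 give every bound except the upper bound of order $\sqrt\kappa$. For that, apply Theorem 3.1 with $d=1$ and $W(x)=x^2/(2\kappa)$, and rescale the momentum to make $L_V=1$. The time becomes $(\pi+\kappa^{-1/4})\sqrt{1+C\gamma}$. For a small fixed $\gamma$ and large $\kappa$, Lemma 3.1 places the triple in $\mathcal F(\theta,\kappa)$. ∎

## 5. Conclusions

Alternating directions loses only a constant factor before the first resonance. Just after it, an arbitrarily weak asymmetry can give the optimal square-root acceleration, and alternation removes this gain.

The results concern exact motion, and the acceleration uses Gaussian coordinates of known frequency. We make no claim about gradient complexity with leapfrog integration or stochastic gradients, or about the endpoint $\theta=\pi$.

## References

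1. S. Ghosh, Y. Lu, T. Nowicki. On convergence of the alternating directions SGHMC algorithm. arXiv, 2024.
2. S. Ghosh, Y. Lu, T. Nowicki. Hamiltonian Monte Carlo with asymmetrical momentum distributions. arXiv:2110.12907.
3. Z. Chen, S. Vempala. Optimal convergence rate of Hamiltonian Monte Carlo for strongly logconcave distributions. *Theory Comput.* 18, 2022.
4. P. Monmarché. An entropic approach for Hamiltonian Monte Carlo: the idealized case. arXiv:2209.13405.
5. Y. Cao, J. Lu, L. Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. *Arch. Ration. Mech. Anal.* 247, 2023.
6. J. Lu, L. Wang. On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. *Ann. Appl. Probab.* 32, 2022.
7. A. Eberle, F. Lörler. Non-reversible lifts of reversible diffusion processes and relaxation times. arXiv:2402.05041.
8. S. Mitra, V. Srinivasan, X. Wang, A. Wibisono. Accelerated mixing time of randomized Hamiltonian Monte Carlo. arXiv:2607.12902.
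9. S. Livingstone, M. Faulkner, G. Roberts. Kinetic energy choice in Hamiltonian/hybrid Monte Carlo. *Biometrika* 106, 2019.
10. P. Mackenzie. An improved hybrid Monte Carlo method. *Phys. Lett. B* 226, 1989.
11. F. Chen, L. Lovász, I. Pak. Lifting Markov chains to speed up mixing. *STOC*, 1999.
12. M. Hairer, J. Mattingly. Ergodicity of the 2D Navier–Stokes equations with degenerate stochastic forcing. *Ann. of Math.* 164, 2006.
13. F. Hérau. Hypocoercivity and exponential time decay for the linear inhomogeneous relaxation Boltzmann equation. *Asymptot. Anal.* 46, 2006.
14. J. Dolbeault, C. Mouhot, C. Schmeiser. Hypocoercivity for linear kinetic equations conserving mass. *Trans. Amer. Math. Soc.* 367, 2015.
15. Z. Fan, B. Li, J. Lu. Sharp hypocoercive convergence estimates for underdamped Langevin dynamics via the modified $L^2$ method. Preprint, 2026.
16. D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

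---

Appendix A collects the properties of $V$. Appendix B shows that a trajectory with typical momenta at both ends never meets the truncation. Appendices C, D and E prove Lemmas 3.2, 3.3 and 4.1.

We write $\|\cdot\|_t$ for the norm of $L^2(0,t)$, and put $\eta=\kappa^{-1/3}$. Then $R/\sqrt N\le\eta$, and $\eta/\epsilon\to0$ as $\kappa\to\infty$.

## A. The Kinetic Energy and the Equations of Motion

By construction, $\Gamma=\gamma pz$ when $|p|,|z|\le R/2$. Everywhere,

$$\Gamma_{zz}\ge0,\quad|\Gamma_p|\le C\gamma|z|,\quad|\Gamma_z|\le C\gamma\min(R,|p|+|z|),\quad|\nabla^2\Gamma|+R|\nabla^3\Gamma|\le C\gamma. \tag{3}$$

Moreover, $\nabla^2\Gamma=0$ when $|z|\ge3R$.

*Proof of Lemma 3.1.* The matrix $\nabla^2V-I$ is block diagonal, with blocks

$$\begin{pmatrix}\Gamma_{pp}&\Gamma_{pz}r_i^T/\sqrt N\\ \Gamma_{pz}r_i/\sqrt N&\Gamma_zI/\sqrt N+\Gamma_{zz}r_ir_i^T/N\end{pmatrix}. \tag{4}$$

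Wherever $\nabla^2\Gamma\ne0$, we have $|r_i|^2\le2N$. Hence each block has norm at most $C\gamma$. Its derivative in a unit direction has Frobenius norm at most $C\gamma$, by (3) and $\|I/\sqrt N\|_F=1$. Each block depends only on its own variables, so summing squares gives $T_V\le C\gamma$. ∎

**Moments.** Under $\mathfrak f\otimes\mathfrak g$, the blocks $(p_i,r_i,y_i)$ are i.i.d. and independent of $x$, and $r_i$ is rotation invariant. Each fixed moment of $p_i,z_i,u_i,w_i$ is bounded by a universal constant.

To see this, first take Gaussian momenta, for which the moment bounds are standard. Bernstein's inequality shows that $\min(z_i^2,\sqrt N|z_i|)$ has a uniform exponential tail. Also,
$$|\Gamma|\le C\gamma\big(p_i^2+\min(z_i^2,\sqrt N|z_i|)\big).$$
So $e^{2|\Gamma|}$ has bounded Gaussian expectation. The density of a block relative to the Gaussian is therefore bounded in $L^2$, and Cauchy–Schwarz transfers the moment bounds.

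**Motion.** Write $v=\dot x=p+\Gamma_p$. We have $\dot y_i=(1+\Gamma_z/\sqrt N)r_i$ and $\dot r_i=-y_i$. With products taken coordinatewise, it follows that

$$\dot p=-\nabla W,\quad\dot z=-w,\quad\dot u=\Big(1+\frac{\Gamma_z}{\sqrt N}\Big)w,\quad\dot w=2(z-u)+\Big(1+\frac{2z}{\sqrt N}\Big)\Gamma_z. \tag{5}$$

## B. Trajectories with Typical Momenta at Both Ends

Let $R_0=\sqrt d/\eta=\eta R$, and define
$$\mathcal G=\big\{|p|\le R_0,\ |z|\le R_0,\ |w|\le R_0(1+|u|/\sqrt N)\big\}.$$
Rotation invariance gives $\mathbb E[w_i^2\mid Q]\le C|y_i|^2/N\le C(1+|u|/\sqrt N)^2$. By Markov's inequality,

$$\mathbb P(\mathcal G^c\mid Q)\le C\eta^2\quad\text{for every }Q. \tag{6}$$

**Lemma B.1.** If a trajectory lies in $\mathcal G$ at times $0$ and $t$, then $|p|,|z|,|u|,|w|\le R/2$ throughout $[0,t]$.

*Proof.* Put $g=\nabla W(x)$, $J=\operatorname{diag}\Gamma_{pz}$ and $K=\operatorname{diag}\Gamma_{zz}\succeq0$. Differentiating (5) and using (3),
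$$\ddot w+4w=F:=-Kw-Jg+O\big(\eta(|w|+|g|)\big),$$
$$\dot v=-(1+\Gamma_{pp})g-Jw,\qquad\dot g=\nabla^2W\,v.$$
Define
$$\Sigma=\sup_{[0,t]}(|w|+|\dot w|),\qquad\beta=R_0+\eta\Sigma,\qquad\Theta^2=\int_0^t\big(w^TKw+v^T\nabla^2W\,v\big)\,ds.$$
At both endpoints, $|v|\le2R_0$. There (5) also gives $|u|\le\Sigma+CR_0$, so $|w|\le C\beta$.

We have $\|\dot g\|_t+\|Kw\|_t\le C\sqrt\gamma\,\Theta$, and $|\int_0^tg|=|p_0-p_t|\le2R_0$. Hence

$$\sup|g|\le C(R_0+\sqrt\gamma\,\Theta),\qquad\|F\|_t\le C(\beta+\sqrt\gamma\,\Theta). \tag{7}$$

The equation for $\dot v$ and an integration by parts give
$$-\int_0^tw\cdot Jg=[g\cdot v]_0^t-\int_0^tv^T\nabla^2W\,v+O(\|g\|_t^2).$$
Therefore

$$\int_0^tw\cdot F\le-\Theta^2+C(R_0^2+\gamma\Theta^2+\eta\Sigma^2). \tag{8}$$

With $a=\dot w_0/2$, variation of constants reads
$$w_s=a\sin2s+w_0\cos2s+\frac12\int_0^s\sin2(s-s')\,F_{s'}\,ds'.$$
In particular, $w_s=a\sin2s+O(\beta+\|F\|_t)$ and $\Sigma\le C(|a|+\beta+\Theta)$.

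Set $s=t$ and take the inner product with $a$. Since $\sin2(t-s')=-\sin2s'+O(\epsilon)$,
$$\begin{aligned}
|a|^2\sin2\epsilon&\le C\beta|a|+\frac12\int_0^t(a\sin2s)\cdot F+C\epsilon|a|\,\|F\|_t\\
&\le C\beta|a|+\frac12\int_0^tw\cdot F+C\big(\beta^2+\|F\|_t^2+\epsilon^2|a|^2\big).
\end{aligned}$$
Insert (7) and (8), and absorb the terms $C\gamma\Theta^2$ and $C\epsilon^2|a|^2$. This gives
$$\epsilon|a|^2+\Theta^2\le C(\beta\Sigma+\beta^2+\eta\Sigma^2).$$
By the bound on $\Sigma$ and the definition of $\beta$,
$$\epsilon\Sigma^2+\Theta^2\le C(R_0\Sigma+R_0^2+\eta\Sigma^2).$$
As $\eta/\epsilon$ is small, we obtain $\Sigma+\Theta\le CR_0/\epsilon$. Equations (5) and (7) give the same bound for $|z|$, $|u|$ and $|p|$. Finally, $CR_0/\epsilon=C(\eta/\epsilon)R\le R/2$. ∎

## C. Proof of Lemma 3.2

We first prove a gradient estimate.

**Lemma C.1.** For $f\in H^1$,
$$\|\nabla Mf\|\le(1-\epsilon/4)\|\nabla f\|+C\,\mathcal E(f)^{1/2}.$$
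The same holds for $M^*$ and $\mathcal E^*$.

*Proof.* The map $(x,y,p,r)\mapsto(-x,y,p,-r)$ preserves $V$. It conjugates the backward flow for $W$ to the forward flow for $W(-\,\cdot)$. So it suffices to treat $M$.

**Choice of the control.** For a position variation $\zeta=(\xi,\upsilon)\in\mathbb R^d\times(\mathbb R^N)^d$, put
$$\alpha_i=\upsilon_i\cdot\frac{y_i}{|y_i|},\qquad\hat r_i=\frac{r_i}{\max(|r_i|,\sqrt N)},\qquad c=\frac2{2-\gamma^2}.$$
Define the momentum variation $X\zeta$ by
$$\delta p=-\xi/\pi-\gamma c\,\alpha,\qquad\delta r_i=c\,\alpha_i\hat r_i-\upsilon_i.$$
The map $r_i\mapsto\hat r_i$ is $N^{-1/2}$-Lipschitz, so its Jacobian has Frobenius norm at most $1$. Lemma 2.2 therefore applies with $b=C$. The matrix $Y=A+BX$ satisfies $\|Y\|\le C$ everywhere.

**Reduction to a linear model.** Consider a trajectory as in Lemma B.1. Initially, $y_i/\sqrt N$ and $r_i/\sqrt N$ are orthonormal up to $O(\eta)$. Let $e_i,e_i'$ be their Gram–Schmidt orthonormalization, and put
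$$m_i(s)=e_i\cos s+e_i'\sin s,\qquad n_i(s)=\dot m_i(s).$$
The equations of motion give $r_i(s)/\sqrt N=n_i(s)+O(\eta)$. By (4), up to $O(\eta)$ in operator norm, the linearized equations are
$$\delta\dot x_i=\delta p_i+\gamma n_i\cdot\delta r_i,\quad\delta\dot p=-\nabla^2W(x_s)\delta x,\quad\delta\dot y_i=\delta r_i+\gamma n_i\delta p_i,\quad\delta\dot r_i=-\delta y_i.$$
Let $\bar Y$ be the analogue of $Y$ for this system, with $\hat r_i$ replaced by $e_i'$. Gronwall's inequality gives $\|Y-\bar Y\|\le C\eta$.

Let $\mathsf P_s$ be the orthogonal projection of position variations onto the span of $n_1(s),\dots,n_d(s)$, each in its own block. We claim that

$$\|(I-\mathsf P_t)\bar Y(I-\mathsf P_0)\|^2\le1-\epsilon. \tag{9}$$

**Proof of (9).** Take $\upsilon_i\perp e_i'$. The component of $\upsilon_i$ orthogonal to both $e_i$ and $e_i'$ is multiplied by $\cos t-\sin t$. The square of this factor is $1-\sin2\epsilon\le1-\epsilon$.

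For the remaining components, set
$$\delta u_i=m_i\cdot\delta y_i,\qquad\delta z_i=n_i\cdot\delta r_i,\qquad\delta w_i=n_i\cdot\delta y_i+m_i\cdot\delta r_i.$$
Their initial values are $\alpha$, $c\alpha$ and $-\alpha$. They satisfy
$$\delta\dot u=-\delta\dot z=\delta w,\qquad\delta\dot w=2(\delta z-\delta u)+\gamma\,\delta p.$$
Put $\tilde u=\delta u-\alpha$, $\tilde p=\delta p+\gamma c\alpha$ and $k=\nabla^2W(x_s)\delta x$. Our choice of $c$ gives
$$\ddot{\tilde u}+4\tilde u=\gamma\tilde p,\qquad\dot{\tilde p}=-k,\qquad\delta\dot x=\tilde p-\gamma\tilde u,$$
with $\tilde u_0=0$, $\dot{\tilde u}_0=-\alpha$ and $\tilde p_0=-\xi/\pi$. Solving,
$$\begin{aligned}
\tilde u_s&=-\frac\alpha2\sin2s-\frac{\gamma\xi}{2\pi}\sin^2s-\frac\gamma2\int_0^s\sin^2(s-s')\,k_{s'}\,ds',\\
\delta x_s&=\Big(1-\frac s\pi\Big)\xi+\frac\gamma2\alpha\sin^2s+O\big(\gamma^2|\xi|+\|k\|_t\big).
\end{aligned}$$
At $t=\pi+\epsilon$ these formulas give
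$$\begin{aligned}
\delta u_t&=\big(1-\tfrac12\sin2\epsilon\big)\alpha-\frac\gamma2\int_0^tk\sin^2s\,ds+O\big(\epsilon\|k\|_t+\epsilon^2|\xi|\big),\\
|\delta x_t|&\le C\big((\epsilon+\gamma^2)|\xi|+\epsilon^2|\alpha|+\|k\|_t\big).
\end{aligned}$$
Since $0\preceq\nabla^2W\preceq\gamma I$, we have $\delta x\cdot k\ge|k|^2/\gamma$. The formula for $\delta x_s$ then implies
$$\frac\gamma2\int_0^t\alpha\cdot k\,\sin^2s\,ds\ge\frac{\|k\|_t^2}\gamma-C\big(|\xi|+\|k\|_t\big)\|k\|_t.$$
Expanding the squares and using Young's inequality,
$$|\delta u_t|^2+|\delta x_t|^2\le(1-2\epsilon+C\epsilon^2)|\alpha|^2+\big(\tfrac14+C\epsilon^2+C\gamma^4\big)|\xi|^2+\Big(C-\frac2\gamma\Big)\|k\|_t^2.$$
The right side is at most $(1-\epsilon)(|\alpha|^2+|\xi|^2)$, which proves (9).

**Averaging.** For $s\in\{0,t\}$, let
$$b_s(\zeta)=\Big(\sum_i(\hat r_i(s)\cdot\upsilon_i)^2\Big)^{1/2}+|\zeta|\,\mathbf 1_{\mathcal G^c}(Q_s,P_s).$$
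By (9) and $\|Y\|\le C$, every trajectory satisfies
$$|\zeta'\cdot Y\zeta|\le(1-\epsilon/2+C\eta)|\zeta||\zeta'|+Cb_0(\zeta)|\zeta'|+C|\zeta|\,b_t(\zeta').$$
For any vector field $Z$, stationarity, rotation invariance and (6) give
$$\mathbb E\,b_s(Z(Q_s))^2\le C(N^{-1}+\eta^2)\|Z\|^2\le C\eta^2\|Z\|^2.$$
Take $\zeta=Z(Q_0)$ and $\zeta'=\nabla f(Q_t)$. By Cauchy–Schwarz,
$$\big|\mathbb E[\nabla f(Q_t)\cdot YZ(Q_0)]\big|\le(1-\epsilon/2+C\eta)\|\nabla f\|\,\|Z\|.$$
Since $C\eta\le\epsilon/4$, Lemma 2.2 completes the proof. ∎

*Proof of Lemma 3.2.* By density, take $f\in H^1$. Let $S=MM^*$ and $\rho=1-\epsilon/4$. The spectrum of $S$ lies in $[0,1]$, and
$$\mathcal E(M^*f)=\langle f,(S-S^2)f\rangle\le\mathcal E^*(f).$$
Two applications of Lemma C.1 therefore give

$$\|\nabla Sf\|\le\rho^2\|\nabla f\|+C\,\mathcal E^*(f)^{1/2}. \tag{10}$$

Let $\varphi$ vanish on the closed complex disc of radius $1-\epsilon/8$, and increase linearly from $0$ to $1$ on $[1-\epsilon/8,1]$. The union of this disc and this segment is compact, with connected complement. The function $\varphi$ is continuous on it and holomorphic in its interior. By Mergelyan's theorem, $\varphi$ is a uniform limit there of polynomials, which we may take to be real.

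Let $F(a)=\sum_jc_ja^j$ run through such a sequence. Cauchy's estimates show that $\delta:=\sum_j|c_j|\rho^j\to0$. We may assume that $\delta\le1$ and that $|F|\le2$ on $[0,1]$.

Put $F_j(a)=\sum_{i\ge j}c_ia^{i-j}$. Then $|F_j|\le3\rho^{-j}$ on $[0,1]$. On $[0,\rho]$ this follows from the definition. On $[\rho,1]$ it follows from $F_j(a)=a^{-j}F(a)-\sum_{i<j}c_ia^{i-j}$.

Since $F_j(S)=c_j+SF_{j+1}(S)$, inequality (10) and the spectral theorem give
$$\|\nabla F_j(S)f\|\le|c_j|\,\|\nabla f\|+\rho^2\|\nabla F_{j+1}(S)f\|+C\rho^{-j}\mathcal E^*(f)^{1/2}.$$
Iterating,
$$\|\nabla F(S)f\|\le\delta\|\nabla f\|+C\epsilon^{-1}\mathcal E^*(f)^{1/2}.$$
By lower semicontinuity, $h=\varphi(S)f$ satisfies $\|\nabla h\|\le C\epsilon^{-1}\mathcal E^*(f)^{1/2}$.

On $[0,1]$ we have $(1-\varphi(a))^2\le8(1-a)/\epsilon$, so $\|f-h\|^2\le8\mathcal E^*(f)/\epsilon$. The lemma now follows from $\|f^\perp\|\le\|f-h\|+\sigma^{-1}\|\nabla h\|$. ∎

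## D. Proof of Lemma 3.3

Write $h=\Pi f=\mathcal N\phi$. Then $\|\nabla\phi\|\le\epsilon^{-2}\|h\|$ and $\|\nabla h\|\le\sigma\|h\|$. Let $\bar p=p-\mathbb Ep$ and $\bar z=z-\mathbb Ez$, and define
$$a(s)=u\cos^2s+\Big(\bar z+\frac\gamma2\bar p\Big)\sin^2s+w\sin s\cos s.$$
Equations (5) give
$$(\mathcal L-\partial_s)a=-\frac\gamma2\sin^2s\,\nabla W+e(s),$$
where
$$e(s)=\cos^2s\,\frac{\Gamma_zw}{\sqrt N}+\sin s\cos s\Big[\Big(1+\frac{2z}{\sqrt N}\Big)\Gamma_z-\gamma p+2\mathbb Ez+\gamma\mathbb Ep\Big].$$
The vectors $\mathcal La$, $\partial_sa$ and $\nabla W$ are centered, so $e$ is centered. Its coordinates are independent of each other and of $x$. In each block, $|\Gamma_z-\gamma p|\le C(|p|+|z|)^2/R$. The moment bounds thus give $\|e_i\|\le C/R\le C\epsilon^2$.

The pairs $(a_i,v_i)$ are centered, have bounded fourth moments, and are independent of each other and of $x$. Since $v=\nabla_pV$, integration by parts gives $\mathbb E\,a_iv_j=\frac\gamma2\sin^2s\,\delta_{ij}$. Consequently,

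$$(\mathcal L-\partial_s)(a\cdot\nabla\phi)=-\frac\gamma2\sin^2s\;h+Z_s=:G_s, \tag{11}$$

where
$$Z_s=e\cdot\nabla\phi+\sum_{i,j}\partial_{ij}\phi\,(a_iv_j-\mathbb E\,a_iv_j).$$
We have $\mathbb E[Z_s\mid x]=0$. Independence and (1) give
$$\|Z_s\|\le C\big(\epsilon^2\|\nabla\phi\|+\|\mathcal N\phi\|\big)\le C\|h\|.$$

Integrating (11) along the flow yields
$$(u\cdot\nabla\phi)\circ\Phi_t-a(t)\cdot\nabla\phi=\int_0^tG_{t-s}\circ\Phi_s\,ds.$$
This identity is immediate for $\phi\in C_c^\infty(\mathbb R^d)$. It extends to our $\phi$ by the core property and the bounds above.

Since $\mathbb E[a(t)\mid Q]=u\cos^2\epsilon$, pairing with $f$ gives
$$\langle f,(M-I)(u\cdot\nabla\phi)\rangle=-\sin^2\epsilon\,\langle f^\perp,u\cdot\nabla\phi\rangle+\int_0^t\langle f,G_{t-s}\circ\Phi_s\rangle\,ds.$$
The first term is at most $\|f^\perp\|\,\|h\|$.

In the integral, replace $f$ by $h\circ\Phi_s$. By Lemma 2.1, $\|f-h\circ\Phi_s\|\le\|f^\perp\|+C\sigma\|h\|$, so the error is at most $C(\|f^\perp\|+\sigma\|h\|)\|h\|$. By stationarity, what remains is
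$$\int_0^t\langle h,G_s\rangle\,ds=-\frac\gamma2\|h\|^2\int_0^t\sin^2s\,ds\le-\frac{\pi\gamma}4\|h\|^2.\qquad∎$$

## E. Proof of Lemma 4.1

Multiply $Q$, $P$ and time by $\sqrt{L_U}$, $\sqrt{L_V}$ and $\sqrt{L_UL_V}$ respectively. We may then assume that $L_U=L_V=1$ and $t\le\theta<\pi$.

**Invertibility of $B$.** Let $\dot a=\nabla^2V\,b$ and $\dot b=-\nabla^2U\,a$ along a trajectory, with $a_0=0$. Then $a_t=Bb_0$. Since $(\nabla^2V)^2\preceq\nabla^2V$,
$$a_t\cdot b_t=\int_0^t\big(b^T\nabla^2V\,b-a^T\nabla^2U\,a\big)\,ds\ge\|\dot a\|_t^2-\|a\|_t^2.$$
Wirtinger's inequality, applied to $a_s-(s/t)a_t$, gives $\|a\|_t\le(t/\pi)\|\dot a\|_t+\sqrt t\,|a_t|$. Hence
$$\Big(1-\frac t\pi\Big)\|\dot a\|_t^2\le|a_t||b_t|+\frac{t|a_t|^2}{1-t/\pi}\le C_*|a_t||b_0|.$$
Gronwall's inequality gives $|b_s-b_0|\le(e^s-1)|b_0|$. So $|b_s|\ge|b_0|/2$ for $s\le1/3$, and
$$\|\dot a\|_t^2\ge\ell_V^2\|b\|_t^2\ge t|b_0|^2/C_*.$$
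Together these bounds show that $\|B^{-1}\|\le C_*/t$.

**Exact control.** Take $X=-B^{-1}A$, so that $A+BX=0$ and $\|X\|\le C_*/t$. Differentiate the linearized equations in a phase-space direction $\omega$. Assumption 2 and Gronwall's inequality give
$$\|\partial_\omega D\Phi_t\|_F\le C_*t|\omega|.$$
Now put $\omega=(\zeta,X\zeta)$. Differentiating the identity $DQ_t[\omega]=0$ in $P$ gives
$$B\,\nabla_P(X\zeta)=-\partial_\omega B.$$
Therefore $\|\nabla_P(X\zeta)\|_F\le C_*|\omega|\le C_*|\zeta|/t$. Lemma 2.2 with $b=C_*/t$ proves the claim. ∎
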